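# Identifiability of Virus Spread TransNNs: From One Input and One Output to a Strongly Connected Network, up to Colour Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much of a contact network can be recovered from exact aggregate measurements of the virus spread model behind Transmission Neural Networks (TransNNs). The networks are strongly connected, with non-negative integer link multiplicities, self-transmission probabilities in $(0,1)$ and a non-zero initial state. One scalar input scales the transmission probabilities of the links, and one non-zero, non-negative combination of the infection probabilities is measured. We prove that the input-output map determines the links, their strengths, the self-transmission probabilities and the initial state, up to merging the nodes that colour refinement cannot separate. The network size is unknown and no genericity is assumed. A horizon linear in the number of links suffices. One outbreak of quadratic length under a generic input gives the same conclusion, with the final state in place of the initial one. Without any input, for almost every choice of common rates and uniform initial prevalence, two connected graphs with equally many vertices have the same epidemic curve if and only if colour refinement does not distinguish them. Finally, we prove a counterpart for controlled continuous time SIS models with a common recovery rate and an irreducible contact matrix whose eigenvalues have positive real parts.

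## I. Introduction

### A. Motivation and Introduction

Gao and Caines [1] showed that a standard model of virus spread is a neural network with activation functions on its links. They proposed training this network on epidemic data, in part because its parameters have a physical meaning. The proposal depends on a question that their universal approximation theorems leave open: *if a trained virus spread network reproduces the data, is it the network that produced them?*

Usually the number of nodes is unknown, the nodes cannot be excited separately, and only a total such as the prevalence is reported. For linear models the answer is then negative. Under $p(k+1)=(\alpha I+u_kW)p(k)$, the output $\mu^\top p(k)$ depends on $W$ only through the numbers $\mu^\top W^kp(0)$. On $n$ nodes, $2n$ of these numbers determine the rest, whereas $W$ has $n^2$ entries.

We show that for the nonlinear model on strongly connected networks the answer is positive, apart from one unavoidable ambiguity. Nodes with identical upstream surroundings have identical trajectories, and they can be merged without changing the output.

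### B. Related Literature

The model in [1] generalizes that of Chakrabarti et al. [2] and is a discrete time relative of the Lajmanovich–Yorke model [3]. Its relation to the Markovian epidemic is studied in [4]. All results below concern the deterministic models.

Paré et al. [5] estimate spreading parameters from nodal states on a known graph. Prasse and Van Mieghem [6] reconstruct the graph from the states of all nodes, a problem that Keliger and Horváth [7] prove to be ill-conditioned on large networks. For the stochastic SI process, the ordered infection times do not determine the graph [8]. It is known that epidemic dynamics descend to the quotient by an equitable partition [9]. Our results are converses to this reduction.

Uniqueness of neural network weights was proved by Albertini and Sontag [10] for recurrent networks under non-degeneracy conditions, and by Fefferman [11] and Vlačić and Bölcskei [12] for classes of feedforward sigmoidal networks. Vizuete and Hendrickx [13] identify nonlinear functions on links when the graph is known and every node is excited. Vanelli and Hendrickx [14] treat local identifiability on a given graph. In the present work the graph is unknown, all links share one input, and arbitrary coincidences among the parameters are allowed.

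Message-passing graph neural networks distinguish at most the graphs distinguished by colour refinement, also called the one-dimensional Weisfeiler–Leman test [15], [16]. Scalar features attain this bound when the activation is analytic and non-polynomial [17], [18]. Those results do not apply directly to the prevalence, which is a sum of states with a polynomial update.

Several of our tools are borrowed. Lemma 3 is a Wronskian estimate of the type in [19], [20]. The counting argument for Theorem 2 adapts an idea of Sontag [21]. Irreducible factors were used to distinguish rooted trees by Gordon and McMahon [22], and the limits used for Theorem 3 are analogues of escape rates in polynomial dynamics.

### C. Contribution

For strongly connected networks and exact data we prove the following.

1. One input and one non-negative output determine the *reduced network*, that is, the quotient by colour refinement (Theorem 1). The horizon needed is linear in the number of links, which is optimal in order.
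2. One outbreak of quadratic length under a generic input determines the reduced network with its final state (Theorem 2).
3. With generic homogeneous parameters and no input, the epidemic curve separates connected graphs on $n$ vertices exactly as colour refinement does (Theorem 3 and Corollary 2).
4. A controlled continuous time version holds for a common recovery rate, under a spectral condition (Theorem 4).

The main idea concerns zeros. The output is a sum, and a sum normally hides the factors of its terms. Under suitable non-physical parameter values, however, a factor created at one node is copied along every link. After enough steps it divides every term to a very high power, and it can then be detected in the sum.

### D. Organization

Section II defines the model and its reduced network. Sections III and IV treat the input-output map and a single outbreak. Section V removes the input, and Section VI treats continuous time. Auxiliary lemmas are proved in the appendices.

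*Notation and Terminology.* The all-ones vector is $\mathbf 1$ and the open unit disc is $\mathbb D$. A tuple of reals is *generic* if it is algebraically independent over $\mathbb Q$. Independent samples from atomless distributions are generic with probability one.

## II. Virus Spread Networks with One Input and One Output

### A. The Model

A *network* $\mathcal N$ consists of:

- a finite directed multigraph on a node set $V$, with at least one link, where loops and parallel links are allowed;
- a strength $c_e\in(0,1]$ for each link $e$;
- a self-transmission probability $\alpha_i\in(0,1)$ for each node $i$;
- a non-zero initial state $x\in[0,1]^V$.

**Networks are assumed to be strongly connected.** Let $E_i$ be the set of links entering $i$, let $d_i=|E_i|\ge1$, and let $\tau(e)$ be the tail of $e$. Let $A_{ij}$ be the number of links from $j$ to $i$.

Given inputs $u_k\in[0,1]$, the infection probabilities satisfy $p(0)=x$ and

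$$
1-p_i(k+1)=\big(1-\alpha_ip_i(k)\big)\prod_{e\in E_i}\big(1-u_kc_e\,p_{\tau(e)}(k)\big). \tag{1}
$$

Parallel links represent the multiple particle transmissions of [1]. With $s_i=-\log(1-p_i)$ and $\Psi(w,s)=-\log(1-w+we^{-s})$, equation (1) becomes the TransNN

$$
s_i(k+1)=\Psi(\alpha_i,s_i(k))+\sum_{e\in E_i}\Psi\big(u_kc_e,s_{\tau(e)}(k)\big).
$$

The input is the global modulation of [1], except that it leaves self-transmission unchanged. It may represent a distancing policy or a measured seasonal factor.

A *sensor* is a non-zero vector $\mu\in[0,\infty)^V$, and the *output* is

$$
y(k)=\sum_{i\in V}\mu_ip_i(k).
$$

The choice $\mu_i=1/|V|$ gives the *prevalence*.

### B. Reduced Networks

A partition of the nodes is *equitable* if any two nodes in one class have the same $\alpha_i$, the same $x_i$, and the same number of incoming links of each strength from each class.

*Colour refinement* starts from the colours $(\alpha_i,x_i)$. It repeatedly appends to the colour of $i$ the multiset of pairs $(c_e,\text{colour of }\tau(e))$, $e\in E_i$. The colour classes stabilize at an equitable partition, and every equitable partition refines it.

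The *reduced network* has one node for each stable class. This node takes its data and its incoming links from any member of the class, with each tail replaced by its class. It is the minimum base in the terminology of [23]. By induction on $k$, nodes in one class of an equitable partition have equal trajectories. Hence the reduced network, with sensor weights summed over classes, has the same output as $\mathcal N$.

Two networks are *equivalent* if their reduced networks are isomorphic, including all strengths, self-transmission probabilities and initial states.

**Lemma 1.** *Two networks are equivalent if their disjoint union has an equitable partition with a class that meets both.*

*Proof.* The stable partition of the union then also has such a class, and it restricts to the stable partition of each network. If a class meets both networks, so does every class that sends a link into it. By strong connectivity every class meets both. Thus both reduced networks equal the quotient of the union. ∎

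## III. The Input-Output Map Determines the Reduced Network

From now on $\mathcal N$ and $\mathcal N'$ have disjoint node sets $V$ and $V'$, receive the same input, and have outputs $y$ and $y'$. The symbols $\mu_i$, $p_i$ and $A$ refer to their disjoint union. Let $m$ be their total number of links, so that $|V|+|V'|\le m$.

**Theorem 1 (Identifiability).** *Let $\mathcal N$ and $\mathcal N'$ be strongly connected networks with arbitrary sensors, and let $U\subseteq[0,1]$ be infinite. If $y(k)=y'(k)$ for all $k\le10m$ and all inputs with values in $U$, then $\mathcal N$ and $\mathcal N'$ are equivalent.*

The set $U$ may be an arbitrarily short interval. The sensors may be unknown and different, and we make no claim about recovering them.

### A. Probe Polynomials and Auxiliary Results

By (1), $p_i(k)$ is a polynomial in $u_0,\dots,u_{k-1}$. The hypothesis of Theorem 1 is therefore a set of polynomial identities, which remain valid for complex inputs.

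A *prefix* is an input sequence in $(0,1]$ of length $k\ge m$. Since $p_i(k+1)$ is at least $\alpha_ip_i(k)$ and at least $u_kc_ep_{\tau(e)}(k)$ for $e\in E_i$, all states are positive after a prefix. One further input $t$ gives the *probe polynomials*

$$
f_i(t)=1-\big(1-\alpha_ip_i(k)\big)\prod_{e\in E_i}\big(1-t\,c_ep_{\tau(e)}(k)\big).
$$

The polynomial $f_i$ has degree $d_i$. It satisfies $f_i(0)=\alpha_ip_i(k)>0$ and has positive derivative on $(-\infty,0]$. Hence it has a simple negative zero.

A zero input multiplies the state of node $i$ by $\alpha_i$. So the prefix, followed by $t$ and then by $r-1$ zeros, gives

$$
p_i(k+r)=\alpha_i^{r-1}f_i(t),\qquad 1-\alpha_ip_i(k+r)=1-\alpha_i^rf_i(t). \tag{2}
$$

**Lemma 2.** *If $p_i(3m+3)=p_j(3m+3)$ as polynomials in the inputs, then $i$ and $j$ lie in one class of an equitable partition of the union.*

See Appendix A for the proof.

**Lemma 3.** *Let $h_1,\dots,h_n\in\mathbb C[t]$ be non-zero, with all their zeros in a finite set $\Sigma$. At a point outside $\Sigma$, a non-zero polynomial in their span vanishes to order at most $n-1+|\Sigma|\binom n2$.*

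**Lemma 4.** *Let $f,g$ be real polynomials of degrees $d,d'\ge1$, each with a simple zero, and let $\alpha,\alpha'\in(0,1)$. Suppose that more than $3dd'$ pairs $(r,t)\in\mathbb R\times\mathbb C$ satisfy $f(t)=\alpha^{-r}$ and $g(t)=(\alpha')^{-r}$. Then $f=g$ and $\alpha=\alpha'$.*

See Appendix B for both proofs.

### B. Proof of Theorem 1

Fix a node $j\in V$ and a prefix of length $3m+2$, with probe polynomials $f_i$.

**Step 1.** *Amplification.*

Fix $r\in\{1,\dots,4m-3\}$. Let $P_i(t)=\alpha_i^{r-1}f_i(t)$ be the state in (2), and put

$$
H_i=(1-\alpha_iP_i)\prod_{e\in E_i}P_{\tau(e)}\in\mathbb R[t].
$$

Note that $H_i(0)>0$. From this state apply the $3m+1$ inputs $-v,v,\dots,v$. The total number of inputs is $6m+3+r\le10m$.

Write $z_i=-p_i$. The input $-v$ gives

$$
z_i=(1-\alpha_iP_i)\prod_{e\in E_i}(1+vc_eP_{\tau(e)})-1,
$$

whose leading coefficient in $v$ is a positive constant times $H_i$. Each input $v$ then replaces $z_i$ by

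$$
(1+\alpha_iz_i)\prod_{e\in E_i}(1+vc_ez_{\tau(e)})-1 .
$$

Up to a positive constant, the new leading coefficient is the product of those of $z_i$ and of the $z_{\tau(e)}$. By induction, the final $z_i$ has leading coefficient $\kappa_ih_i$, where $\kappa_i>0$ is constant and

$$
h_i=\prod_lH_l^{\,b_{il}},\qquad [b_{il}]=(I+A)^{3m}.
$$

If $i$ and $l$ lie in different networks, then $b_{il}=0$. Within one network all entries of $(I+A)^m$ are at least $1$, and all row sums of $(I+A)^{2m}$ are at least $4^m$. Hence

$$
b_{il}\ge4^m\ge m^3\quad\text{for } i,l \text{ in the same network.} \tag{3}
$$

Among the nodes of $V$ with $\mu_i>0$, let $J$ consist of those whose final state has the largest degree in $v$. Define $J'\subseteq V'$ likewise. The sum of $\mu_i\kappa_ih_i$ over either set is positive at $t=0$, so it is a non-zero polynomial. These two sums are therefore the leading coefficients of $-y$ and $-y'$, and

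$$
\sum_{i\in J}\mu_i\kappa_ih_i=\sum_{i\in J'}\mu_i\kappa_ih_i\ne0. \tag{4}
$$

**Step 2.** *If $f_j(t_0)=\alpha_j^{-r}$, then some $l\in V'$ has $f_l(t_0)=0$ or $f_l(t_0)=\alpha_l^{-r}$.*

At such a point $H_j(t_0)=0$. By (3), the left side of (4) vanishes at $t_0$ to order at least $m^3$.

Let $\Sigma$ be the zero set of $\prod_{l\in V'}f_l\,(1-\alpha_l^rf_l)$. It has at most $2m$ points and contains the zeros of every $h_i$ with $i\in J'$. If $t_0\notin\Sigma$, Lemma 3 bounds the order of the right side of (4) by

$$
m-1+2m\binom m2<m^3 .
$$

This is a contradiction, so $t_0\in\Sigma$.

**Step 3.** *Some $l\in V'$ has $f_l=f_j$.*

Let $m'=\sum_{l\in V'}d_l$, so that $m'\le m-1$. The $4m-3$ equations $f_j(t)=\alpha_j^{-r}$ have disjoint solution sets. The derivative of $f_j$ has degree $d_j-1$, so together they have at least

$$
(4m-3)d_j-(d_j-1)>4m'd_j
$$

distinct solutions. At most $m'$ of these are zeros of some $f_l$ with $l\in V'$, which leaves more than $3m'd_j$. By Step 2, each remaining solution satisfies $f_l(t)=\alpha_l^{-r}$ for some $l\in V'$, with the same $r$. Some $l$ therefore accounts for more than $3d_jd_l$ of them, and Lemma 4 gives $f_l=f_j$.

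**Step 4.** *Conclusion.*

The prefix was arbitrary. Hence the polynomial

$$
\prod_{l\in V'}\big(p_j(3m+3)-p_l(3m+3)\big)
$$

vanishes on $(0,1]^{3m+2}\times\mathbb C$, and one of its factors is identically zero. Lemmas 2 and 1 complete the proof. ∎

### C. Consequences

**Corollary 1 (Minimal Realizations and Prevalence).**

*(a) Among the strongly connected networks that realize the input-output map of $\mathcal N$ with some sensor, the reduced network of $\mathcal N$ has the fewest nodes. Up to isomorphism it is the only one with that many nodes.*

*(b) Two strongly connected networks with symmetric multiplicity matrices have the same prevalence under all inputs if and only if they are equivalent.*

*Proof.* (a) By Theorem 1 every such realization has this reduced network as its quotient.

(b) Necessity is Theorem 1. For sufficiency, let $\bar A$ be the multiplicity matrix of the reduced network. Counting the links between classes $D_1$ and $D_2$ in both directions gives $|D_1|\bar A_{D_1D_2}=|D_2|\bar A_{D_2D_1}$. By connectivity, the reduced network determines the proportion of nodes in each class, and hence the prevalence. ∎

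In particular, if colour refinement separates all nodes of $\mathcal N$, then every strongly connected realization with at most $|V|$ nodes is a relabelling of $\mathcal N$.

**Remark 1 (The Horizon).** Linear growth in $m$ is necessary. Take two directed cycles of length $m/2$, each observed at one node. Let all their data be uniform and equal, except that in one cycle $\alpha_i$ is changed at the node farthest upstream. The networks are not equivalent, but their outputs agree for $k<m/2$.

**Remark 2 (Strong Connectivity).** This hypothesis cannot simply be dropped. Suppose that nodes $1$ and $2$ have no outgoing links, and have equal $\alpha_i$, equal sensor weights and identical incoming links. The update (1) is affine in a node's own state, so the output depends on $x_1$ and $x_2$ only through $x_1+x_2$.

## IV. Identification from a Single Outbreak

An epidemic cannot be restarted under different inputs. The next result shows that one record is enough.

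**Theorem 2 (One Outbreak).** *Let $T=10m(4m+1)$, and let $(u_0,\dots,u_{T-1})\in(0,1]^T$ be generic. Suppose that two strongly connected networks with at most $m$ links in total, and with arbitrary sensors, satisfy $y(k)=y'(k)$ for $k\le T$ under this input. Then they are equivalent when their states at time $T$ are taken as initial states.*

The same input works for all pairs of networks, including networks fitted to the record after it has been seen.

*Proof.* The strengths, self-transmission probabilities, initial states and sensors of the pair comprise at most $4m$ reals. Let $F_0$ be the field they generate over $\mathbb Q$. Split the input into $4m+1$ blocks of length $10m$, and obtain $F_b$ from $F_0$ by adjoining the first $b$ blocks.

The transcendence degree of $F_{4m+1}$ over $F_0$ is at least $T-4m$. If every block contributed at most $10m-1$, it would be at most $T-4m-1$. So for some $b$, block $b+1$ is algebraically independent over $F_b$.

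The states at time $10mb$ are non-zero and have entries in $F_b$. Restart both networks there. For the next $10m$ steps the output differences are polynomials over $F_b$ that vanish at block $b+1$, so they vanish identically. By Theorem 1 the restarted networks are equivalent.

Merging corresponding classes gives an equitable partition of their union in which every class meets both networks. States remain constant on these classes at later times, so the partition is still equitable at time $T$. Now apply Lemma 1. ∎

## V. Epidemic Curves without an Input

A network is *homogeneous with parameters* $(\alpha,\beta,\pi)$ if $\alpha_i=\alpha$, $c_e=\beta$ and $x_i=\pi$ throughout. In this section $u_k=1$ for all $k$. On an undirected graph, where each edge is a pair of opposite links, this is the model of [2]. Its prevalence sequence is the *epidemic curve* of the graph.

**Theorem 3 (Constant Rates).** *Let $(\alpha,\beta,\pi)\in(0,1)^3$ be generic. Let $\mathcal N$ and $\mathcal N'$ be strongly connected and homogeneous with these parameters, with rational sensors. If $y(k)=y'(k)$ for all $k\ge0$, then $\mathcal N$ and $\mathcal N'$ are equivalent.*

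*Proof.* Each $y(k)-y'(k)$ is a rational polynomial in $(\alpha,\beta,\pi)$, so it vanishes identically. The case $k=0$ shows that the sensors have equal totals. With $q_i=1-p_i$, the sum $\eta(k)=\sum_i\mu_iq_i(k)$ is therefore the same over $V$ as over $V'$.

Set $\beta=1$, $z=1-\pi$ and $g_i(k)=1-\alpha+\alpha q_i(k)$. Then (1) reads $q_i(k+1)=g_i(k)\prod_jq_j(k)^{A_{ij}}$, and so

$$
q_i(k)=z^{(A^k\mathbf 1)_i}\prod_{r=0}^{k-1}\prod_j g_j(r)^{(A^{k-1-r})_{ij}}. \tag{5}
$$

**Step 1.** *Each $g_i(k)$ is irreducible in $\mathbb Q(\alpha)[z]$, and $g_i(k)=g_j(r)$ implies $k=r$.*

By induction, $q_i(k)$ vanishes at $z=0$, has a power of $\alpha$ as leading coefficient, and becomes a monomial at $\alpha=1$. The constant term of $g_i(k)$ is $1-\alpha$. Eisenstein's criterion at the prime $1-\alpha$ of $\mathbb Q[\alpha]$ gives irreducibility. Since the constant terms agree, two of these polynomials are proportional only if they are equal.

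Suppose that $g_i(k)=g_j(r)$ with $r<k$ and $k$ minimal. Then $g_i(k-1)$ divides $q_i(k)=q_j(r)$. By (5) it equals some $g_l(r')$ with $r'<r\le k-1$, contradicting minimality.

**Step 2.** *For some $K$, the partition of the union by the polynomials $q_i(K)$ is equitable.*

Let $\mathcal P_k$ be the partition by the polynomials $q_i(k)$. Suppose that $q_i(k)=q_j(k)$ with $k\ge2$. By Step 1 we may compare the factors in (5) for each $r$ separately. The factors with $r=k-1$ give $q_i(k-1)=q_j(k-1)$. Those with $r=k-2$ show that $i$ and $j$ receive equally many links from each class of $\mathcal P_{k-2}$. So the partitions become finer with $k$, and they are equitable once they have stabilized.

**Step 3.** *The two networks share a factor $g_j(K)$.*

Choose a transcendental $\alpha\in(0,1)$ so close to $1$ that every $g_j(K)$ has a zero in $\mathbb D$. This is possible because the product of its zeros has modulus $1-\alpha$ divided by a fixed power of $\alpha$. For $0<z<1$ we have $1-\alpha\le g_j(r)\le1$.

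Consider one network, and let $A$ now denote its own multiplicity matrix. By the Perron–Frobenius theorem, $A\xi=\rho\xi$ for some $\xi>0$ and $\rho\ge1$. Moreover $\rho=1$ only if all $d_i=1$, and in that case (5) gives $\log\eta(k)=O(k)$.

Suppose that $\rho>1$. The identity $\rho^{-k}A^{k-r}\xi=\rho^{-r}\xi$ bounds the entries of $\rho^{-k}A^{k-r}$ by a constant times $\rho^{-r}$. Pass to a subsequence of $k$, common to both networks, along which these matrices converge for every $r\ge0$. Each limit $\Omega(r)$ is non-negative and has no zero row. By (5) and dominated convergence, $-\rho^{-k}\log q_i(k)$ tends to

$$
\Lambda_i(z)=-(\Omega(0)\mathbf 1)_i\log z-\sum_{r\ge0}\sum_j\Omega_{ij}(r+1)\log g_j(r). \tag{6}
$$

This limit is positive and finite. It follows that

$$
-\rho^{-k}\log\eta(k)\longrightarrow\min_{i:\,\mu_i>0}\Lambda_i(z).
$$

Since $\eta$ is common to both networks, so is $\rho$. If $\rho=1$, the partition with one class is equitable and the theorem follows. Otherwise the two minima agree on $(0,1)$. Hence some $i\in V$ and $i'\in V'$ satisfy $\Lambda_i=\Lambda_{i'}$ on an uncountable subset of $(0,1)$.

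For $z\in\mathbb D$, induction gives $|g_j(r)|\le1$, and so $|q_j(r)|\le|z|^{(A^r\mathbf 1)_j}$. The exponent tends to infinity because $\rho>1$. Thus $g_j(r)\to1-\alpha$ uniformly on compact subsets of $\mathbb D$, and on each smaller disc a tail of the series (6) is holomorphic.

Consequently $\Lambda_i$ is real analytic on $(0,1)$, and $d\Lambda_i/dz$ extends meromorphically to $\mathbb D$. All residues have the same sign, so none cancel. The non-zero poles are therefore exactly the zeros in $\mathbb D$ of those $g_j(r)$ with $\Omega_{ij}(r+1)>0$. The same holds for $i'$, and by the identity theorem the two derivatives coincide.

Choose $j\in V$ with $\Omega_{ij}(K+1)>0$, and a zero of $g_j(K)$ in $\mathbb D$. It is a non-zero pole of both derivatives, so it is a zero of some $g_l(r)$ with $l\in V'$. By Step 1, $g_j(K)=g_l(r)$ and $r=K$. Step 2 and Lemma 1 finish the proof. ∎

**Corollary 2 (Epidemic Curves and Colour Refinement).** *Fix a generic $(\alpha,\beta,\pi)\in(0,1)^3$. For every $n\ge2$, two connected graphs on $n$ vertices have the same epidemic curve if and only if colour refinement does not distinguish them.*

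*Proof.* By Theorem 3 and Corollary 1(b), the curves agree exactly when the graphs are equivalent. The proof of Corollary 1(b) shows that equivalent graphs on $n$ vertices have corresponding classes of equal size. This is the condition that colour refinement does not distinguish them, and conversely that condition implies equivalence. ∎

Colour refinement distinguishes every tree [24], and a fraction $1-o(1)$ of all graphs on $n$ vertices [25], from all non-isomorphic graphs. For generic parameters, each such connected graph is therefore determined by its epidemic curve among connected graphs on $n$ vertices.

**Remark 3 (Virus Spread as a Graph Neural Network).** For fixed $n$ there are finitely many graphs, so finitely many samples of the curve suffice, although we give no bound on their number. By [15], [16], every function of connected $n$-vertex graphs computed by a message-passing network with constant initial features is a function of these samples. The virus spread model achieves this with one scalar per node, no training and no negative weights.

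The rates need not be known if three outbreaks are observed.

**Proposition 1 (Unknown Rates).** *Let $(\alpha,\beta,\pi_1,\pi_2,\pi_3)\in(0,1)^5$ be generic, and let $G,G'$ be connected graphs with at least three vertices. Suppose that $G$ with rates $(\alpha,\beta)$ and $G'$ with arbitrary rates $(\alpha',\beta')\in(0,1)^2$ have the same epidemic curve from each $\pi_i$. Then $(\alpha',\beta')=(\alpha,\beta)$, and the two networks are equivalent.*

*Proof.* Some $\pi_i$ is transcendental over $\mathbb Q(\alpha,\beta,\alpha',\beta')$, so the curves agree for all $\pi$. Let $\varphi_G(w)$ be the average of $(1-w)^{d_i}$ over the vertices of $G$. Time $1$ gives

$$
(1-\alpha\pi)\,\varphi_G(\beta\pi)=(1-\alpha'\pi)\,\varphi_{G'}(\beta'\pi).
$$

On the left, $1/\alpha$ is a simple zero whose ratio to every other zero is transcendental. The factor $\varphi_{G'}(\beta'\pi)$ has degree at least two, and its zeros have algebraic ratios. So it does not vanish at $1/\alpha$, and $\alpha'=\alpha$.

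The linear coefficients now give $\beta'=\kappa\beta$ with $\kappa$ rational. By genericity the curves agree identically in $(\alpha,\beta,\pi)$ when $\beta'=\kappa\beta$. If $\kappa\ne1$, choose $\beta$ so that the larger of $\beta,\beta'$ equals $1$. On the corresponding graph $q_i(k)\to0$ by (5), since $\rho>1$. On the other graph (1) bounds $q_i(k)$ away from zero. Hence $\kappa=1$, and Theorem 3 applies. ∎

## VI. Continuous Time Network SIS Models

Consider the model of [3] with a common recovery rate $\delta>0$ and a scalar input:

$$
\dot p_i=-\delta p_i+u(t)(1-p_i)\sum_jc_{ij}p_j,\qquad y=\mu^\top p. \tag{7}
$$

The matrix $C=[c_{ij}]$ is non-negative and irreducible, $p(0)=x\in[0,1]^V$ is non-zero, and $\mu$ is a sensor. Here a partition is called equitable if $x_i$ and the sums $\sum_{j\in D}c_{ij}$, for all classes $D$, depend only on the class of $i$.

**Theorem 4 (Continuous Time).** *Consider two systems (7) whose contact matrices have only eigenvalues with positive real part. Their outputs agree for all $t\ge0$ and all piecewise constant inputs in $\{0,1\}$ if and only if both of the following hold:*

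1. *their recovery rates are equal;*
2. *their union has an equitable partition in which the two sensors give equal total weight to each class.*

*Proof.* Sufficiency holds because the states that are constant on classes form an invariant subspace.

For necessity, apply $u=1$ until all states are positive and then apply $u=0$. This shows that the recovery rates agree. Let $C$ now be the block diagonal matrix of the union, and let $\mathcal I$ be the space of polynomials that vanish at all of its reachable states. Put

$$
L_0=\sum_ip_i\partial_i,\qquad L_1=\sum_i(Cp)_i\partial_i,\qquad L_2=\sum_ip_i(Cp)_i\partial_i .
$$

Differentiating along $u=0$ and $u=1$ shows that $\mathcal I$ is invariant under $L_0$ and $L_1-L_2$. Their commutator is $-L_2$, so $\mathcal I$ is invariant under $L_1$ and $L_2$ separately.

For a real vector $\nu$ let $S_r=\sum_i\nu_ip_i^r$. Then

$$
(r+1)\,L_2S_r=r\,L_1S_{r+1}. \tag{8}
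$$

On forms of degree $r+1$, the eigenvalues of $L_1$ are sums of $r+1$ eigenvalues of $C$, so they are non-zero. The inverse of $L_1$ on this space is a polynomial in $L_1$. Hence, by (8), $S_1\in\mathcal I$ implies $S_r\in\mathcal I$ for all $r\ge1$.

Partition the nodes by the relation $p_i-p_j\in\mathcal I$. The state reached after $k$ alternating input intervals is analytic in their lengths, which may be zero. A polynomial outside $\mathcal I$ thus gives a non-zero analytic function for all large $k$, and so does a finite product of such polynomials. Some reachable state therefore takes distinct non-zero values on distinct classes. At that state the Vandermonde determinant shows that, if $S_1\in\mathcal I$, then $\nu$ sums to zero on every class.

Applied to $y-y'$, this gives the statement on sensors. Applied to $L_1(p_i-p_j)$ for $i,j$ in one class, it gives equality of the sums of $c_{il}$ and of $c_{jl}$ over $l$ in each class. Finally, $x$ is reachable, so it is constant on classes. ∎

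**Remark 4 (The Spectral Condition).** The condition holds for group models with $c_{ii}>\sum_{j\ne i}c_{ij}$. It excludes matrices with zero diagonal, such as those in the continuous time limits of [1]. Some condition is needed: when $C$ is the $2\times2$ all-ones matrix, the prevalence depends on $x$ only through $x_1+x_2$.

## VII. Conclusion

For strongly connected virus spread networks, the exact response of one aggregate output to one global input determines the reduced network. With generic homogeneous parameters, the uncontrolled epidemic curve already does so. The following questions remain open.

(a) The results assume exact data and provide no efficient algorithm. In view of [6], [7], it is important to find which features of the reduced network can be recovered stably under noise.

(b) The proof of Theorem 1 uses non-negative integer multiplicities. TransNNs with real or signed weights are not covered.

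(c) We do not know whether one uncontrolled curve determines generic heterogeneous strengths, or whether the length in Theorem 2 can be made linear.

(d) The continuous time problem for contact matrices with zero diagonal is unresolved, as is the corresponding problem for the Markovian epidemic in [4].

## Appendix A: Proof of Lemma 2

**Step 1.** *If $K\ge2m+3$, $\lambda>0$ and $p_i(K)=\lambda p_j(K)$ as polynomials, then $\lambda=1$, $\alpha_i=\alpha_j$, and $p_i(k)=p_j(k)$ for all $k\le K$.*

Setting the last $K-k$ inputs to zero gives

$$
p_i(k)=\lambda_kp_j(k),\qquad\lambda_k=\lambda(\alpha_j/\alpha_i)^{K-k}.
$$

Take the probe polynomials of a prefix of length $m$. For $1\le r\le m+2$ choose $t_r\in\mathbb C$ with $\alpha_i^rf_i(t_r)=1$. These points are distinct, and $\prod_lf_l$ has degree $m$. So at least two of them are not zeros of any $f_l$.

For such an $r$, apply the prefix, then $t_r$, then $r-1$ zeros, and finally an input $v$. The time reached is $k=m+r+1\le K$. By (1) and (2), $p_i(k)=1$ for every $v$. All states at time $k-1$ are non-zero, so some $v$ annihilates a link factor at node $j$ and makes $p_j(k)=1$. Thus $\lambda_k=1$ for two values of $k$, which proves the claim.

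**Step 2.** *Construction of the partition.*

Let $\mathcal P_k$ be the partition of the nodes by the polynomials $p_i(k)$. By Step 1, $\mathcal P_{k+1}$ refines $\mathcal P_k$ for $k\ge2m+3$. There are at most $m$ nodes, so $\mathcal P_{k+1}=\mathcal P_k$ for some $k$ with $2m+3\le k\le3m+2$.

Let $i,j$ lie in one class of this partition. Step 1 gives $\alpha_i=\alpha_j$ and $x_i=x_j$. Cancelling the common non-zero factor $1-\alpha_ip_i(k)$ in (1) yields

$$
\prod_{e\in E_i}\big(1-u_kc_ep_{\tau(e)}(k)\big)=\prod_{e\in E_j}\big(1-u_kc_ep_{\tau(e)}(k)\big).
$$

All $p_l(k)$ are non-zero polynomials. Unique factorization in $u_k$ gives a bijection $e\mapsto e'$ from $E_i$ to $E_j$ with $c_ep_{\tau(e)}(k)=c_{e'}p_{\tau(e')}(k)$. By Step 1, $c_e=c_{e'}$ and the two tails lie in one class. Thus $\mathcal P_k$ is equitable, and $\mathcal P_{3m+3}$ refines it. ∎

## Appendix B: Proofs of Lemmas 3 and 4

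*Proof of Lemma 3.* By passing to a subset, assume that the $h_i$ are linearly independent, so that their Wronskian $W$ is non-zero. Let $Q=\prod_{\sigma\in\Sigma}(t-\sigma)$. The function $h_i^{(a)}/h_i$ is bounded at infinity, and its poles lie in $\Sigma$ and have order at most $a$. So $Q^ah_i^{(a)}/h_i$ is a polynomial of degree at most $a|\Sigma|$. Hence

$$
W=h_1\cdots h_n\,R\,Q^{-\binom n2}
$$

for a non-zero polynomial $R$ of degree at most $|\Sigma|\binom n2$. This number bounds the order of $W$ at any point outside $\Sigma$.

Suppose that a non-zero element of the span vanishes to order $N$ at such a point. Including it in a basis changes $W$ by a non-zero constant factor, and shows that $W$ vanishes to order at least $N-(n-1)$. ∎

*Proof of Lemma 4.* Let $R(X,Y)$ be the resultant of $f(t)-X$ and $g(t)-Y$ with respect to $t$. It is a real polynomial of degree at most $d'$ in $X$ and at most $d$ in $Y$. Its zero set is exactly the image of $t\mapsto(f(t),g(t))$, so $R\ne0$.

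The function $\phi(r)=R(\alpha^{-r},(\alpha')^{-r})$ is a real combination of at most $(d+1)(d'+1)$ exponentials. By Rolle's theorem, unless it vanishes identically, it has at most $(d+1)(d'+1)-1\le3dd'$ real zeros counted with multiplicity.

Suppose that $N$ of the given pairs share a value $r$. The two polynomials then have a common factor of degree $N$, so their Sylvester matrix has corank at least $N$. Its determinant $\phi$ therefore vanishes to order at least $N$ at $r$. Since there are more than $3dd'$ pairs, $\phi$ vanishes identically.

Two distinct monomials of $R$ must then give the same exponential. Hence $\alpha^a=(\alpha')^b$ for coprime positive integers $a,b$. For each real $r$ some $t$ satisfies $f(t)=\alpha^{-r}$ and $g(t)=(\alpha')^{-r}$. So $f^a-g^b$ has infinitely many zeros, and $f^a=g^b$. A simple zero of $f$ gives $b\mid a$, and a simple zero of $g$ gives $a\mid b$. Therefore $a=b=1$. ∎
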